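# Paying per Edge: Deterministic Graph Transformers with Few Aggregations Are a Few Edits Away from 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient graph Transformers keep a state that grows with the number of nodes rather than the number of edges, and their expressivity is usually certified by showing that they reach the Weisfeiler–Leman test (1-WL). We show that for deterministic networks, up to small worst-case edits of the input, 1-WL is also a ceiling. Suppose a network reads a weighted graph through $m$ adaptively chosen sums over its edges. It may use node identifiers, exact real arithmetic and arbitrary computation between sums. If $m\le c\varepsilon^3M/\log^3N$, then any two 1-WL-equivalent graphs with $N$ nodes and $M$ edges can be relabelled and given new weights in at most $\varepsilon M$ entries each, so that all hidden states coincide. For fixed $\varepsilon$, this threshold is optimal up to the factor $\log^3N$. We prove analogues for dense simple graphs obtained by blow-up, with exact integer sums of up to $N^{1/3}/\log^4N$ bits per node, and for directed inputs, with arbitrary aggregators and $o(M)$ bits in total. A dichotomy follows. A cut-continuous parameter of weighted graphs can be approximated deterministically with $O(N)$ sums if it is 1-WL-invariant, and requires $\Omega(N^2/\log^3N)$ sums otherwise.

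## 1. Introduction

Anonymous message passing neural networks (MPNNs) cannot separate graphs that 1-WL fails to separate (Xu et al., 2019; Morris et al., 2019). The proof rests on symmetry: nodes of the same colour hold the same state. Graph Transformers (GTs) break this symmetry with positional encodings (PEs), and networks with unique identifiers are universal when they are wide and deep enough (Loukas, 2020a).

Efficiency limits that width and depth. Primphormer (He et al., 2025) replaces pairwise attention by a primal representation whose cost is linear in the number $N$ of nodes at every density. It also replaces token sampling by a virtual node, so that its output does not depend on a sample or on the node order. He et al. state that the model reaches 1-WL and is universal on graphs. Their argument for the first claim factorizes the Laplacian, which takes $N-1$ dimensions on a connected graph. Their node-level argument for the second uses whole adjacency rows as PEs. In both cases the state has order $N^2$.

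This leaves open what a model can express while its state remains small. Symmetry arguments do not apply, since the network may use identifiers and a transductive choice of weights. Communication lower bounds do apply, but they treat particular tasks, typically ones in which a single edge changes the answer.

**Our contributions.** We identify a second reason for the 1-WL barrier, which requires neither symmetry nor continuity of the network. For each of the following deterministic models, every graph in a 1-WL class can be relabelled and slightly edited so that all of them produce exactly the same computation.

| Access to the edges | Inputs | Budget | Edited entries |
|---|---|---|---|
| Exact real sums | weighted, undirected | $c\varepsilon^3M/\log^3N$ sums | $\varepsilon M$ |
| Exact integer sums | simple, undirected; applies to blow-ups | up to $N^{1/3}/\log^4N$ bits per node | $\varepsilon N^2$ |
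| Arbitrary functions of one adjacency row | unweighted, directed | $B$ bits in total | $2\sqrt{MB}$ |

Global attention, virtual nodes and feed-forward layers are free in all three models. A PE that depends on the edges must be computed within the budget. The edits are worst-case and depend on the network. The first result also determines exactly which cut-continuous parameters of weighted graphs can be approximated deterministically with linearly many sums.

## 2. Methods

**Notations.** The node set is $[N]$ and $\mathcal E$ is the set of unordered pairs of nodes. A weighted graph is a vector $A\in[0,1]^{\mathcal E}$. It is simple if its entries are $0$ or $1$, and the letters $G,H$ always denote simple graphs. For a permutation $\pi$, the relabelling $G^\pi$ is given by $G^\pi_{uv}=G_{\pi(u)\pi(v)}$. The blow-up $G[t]$ replaces each node by $t$ pairwise non-adjacent copies and each edge by a complete bipartite graph. A *1-WL class* consists of all graphs on $[N]$ that 1-WL does not distinguish from a given one. Logarithms are natural unless a base is shown, and $c,c_0,C,C_1$ are positive absolute constants.

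### 2.1. How a graph Transformer reads the edges

With sum aggregation, a layer of the GPS architecture (Rampášek et al., 2022), in which Primphormer is deployed, has the form

$$
\boldsymbol a_v=\sum_{u\ne v}A_{vu}\,\psi(\boldsymbol x_v,\boldsymbol x_u)\in\mathbb R^w,\qquad
\boldsymbol X^{\rm new}=\Psi(\boldsymbol X,\boldsymbol a_1,\dots,\boldsymbol a_N).\tag{2.1}
$$

The map $\Psi$ contains the feed-forward layers and the global attention, whether primal or dual. Only the sums $\boldsymbol a_v$ touch the edges, so these are what we count.

**Definition 2.1** (Additive network). An *additive network* on $N$ nodes is a deterministic procedure that makes a sequence of queries. Each query is a linear functional of $A$, chosen as an arbitrary function of the earlier answers. The sequence of answers is the *transcript*. All hidden states and outputs are functions of the transcript.

A stack of $T$ layers (2.1) makes $NTw$ queries. The definition allows unique identifiers, frozen random features, fixed rewiring, and spectral PEs computed by power or Lanczos iteration. Mean aggregation and attention over neighbours are ratios of queries.

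One generic real functional is injective on the finitely many simple graphs. A lower bound on simple graphs must therefore account for precision.

**Definition 2.2** (Integer network). An additive network on simple graphs is an *integer network* if every query has the form $\sum_uA_{vu}\mu_u$ for a node $v$ and a nonzero integer vector $\mu$. The query charges $\log_2(1+\|\mu\|_1)$ bits to $v$.

An exact sum of $p$-bit messages thus costs at most $p+\log_2N$ bits. Our last model covers aggregators that are not sums.

**Definition 2.3** (Broadcast network). The input is a $0/1$ matrix with zero diagonal, not necessarily symmetric. At each step a node, determined by the earlier bits, publishes one bit. This bit is an arbitrary deterministic function of the node's own row and the earlier bits. The transcript is the sequence of published bits.

**Definition 2.4** (Collapse). A network *collapses* a family $\mathcal C$ of graphs *with $K$ edits* if there is a single transcript with the following property. Every $G\in\mathcal C$ has a relabelling that differs in at most $K$ entries from an input producing this transcript.

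### 2.2. The averaged graph

Let $\mathcal C$ be a 1-WL class whose graphs have $M$ edges. After relabelling, its members share the stable colour classes $V_1,\dots,V_k$ and numbers $d_{ij}$ such that each node of $V_i$ has exactly $d_{ij}$ neighbours in $V_j$. Let $\Pi$ be the group of permutations preserving every $V_i$. For $G\in\mathcal C$ and uniform $\pi\in\Pi$, put

$$
Q=\mathbb E\,G^\pi,\qquad \nu_e=Q_e(1-Q_e).\tag{2.2}
$$

For $u\in V_i$ and $v\in V_j$, the entry $Q_{uv}$ is $d_{ij}/|V_j|$ if $i\ne j$, and $d_{ii}/(|V_i|-1)$ if $i=j$. Hence $Q$ depends only on $\mathcal C$. Moreover $\sum_e\nu_e\le M$ and $\mathbb E|G^\pi_e-Q_e|=2\nu_e$.

Our strategy is to run the network on $Q$ and then move from $Q$ almost all the way to $G^\pi$ within the kernel of its queries. An orthogonal projection onto that kernel does not suffice, because its entries may leave $[0,1]$. The following lemma controls the entries one by one.

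**Lemma 2.5** (Concentration under relabelling). *Let $N\ge3$, $0<\eta\le1$ and $\lambda=c_0\eta^2/\log^3N$, where $c_0<1$ is sufficiently small. Let $G$ have at most $N$ nodes, with $\pi,Q,\nu$ as above. If $|a_e|\le\lambda$ for all $e$ and $\sum_ea_e^2\nu_e\le\lambda$, then*

$$
\mathbb P\Big(\Big|\sum_ea_e(G^\pi_e-Q_e)\Big|>\eta\Big)\le N^{-3}.
$$

## 3. Theoretical Results

All proofs are given in Appendix A.

### 3.1. Expressivity

The main theorem applies to every 1-WL class, at every density.

**Theorem 3.1** (Real sums). *Let $0<\varepsilon\le1$, and let $\mathcal C$ be a 1-WL class with $N\ge3$ nodes and $M$ edges. Every additive network on weighted graphs that makes at most*

$$
c\,\varepsilon^3M/\log^3N
$$

*queries collapses $\mathcal C$ with $\varepsilon M$ edits.*

Apart from the logarithms and the dependence on $\varepsilon$, the threshold cannot be raised. The edited inputs have at most $2M$ nonzero entries, and $4M$ Vandermonde functionals distinguish all such vectors.

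As an example, consider $\Delta$-regular graphs. A network (2.1) with $Tw\le c\varepsilon^3\Delta/(2\log^3N)$ has identical states on three inputs that lie within $\varepsilon M$ edits of a union of cliques, a bipartite graph and an expander, whenever such graphs exist on $N$ nodes. For layered networks, the theorem is informative once the average degree is a large multiple of $\log^3N$.

Fractional weights can be removed if the sums are slightly inexact.

**Corollary 3.2.** *In Theorem 3.1, suppose that every query is a sum at one node with coefficients in $[-1,1]$, and that each node makes at most $b$ queries. If an adversary may perturb each answer by $C\sqrt{b\log N}$, then the edited inputs can be taken to be simple graphs.*

With exact sums on simple graphs, a network can test divisibility and compute hashes. The edits must then solve a system of integer equations in $0/1$ variables.

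**Theorem 3.3** (Integer sums). *For every $0<\varepsilon\le1$ there is $N_0$ such that the following holds. Let $\mathcal C$ be a 1-WL class on $n$ nodes, let $t\le\sqrt n$, and let $N=nt\ge N_0$. Every integer network on $N$ nodes that always charges each node at most $t/\log^4N$ bits collapses $\{G[t]:G\in\mathcal C\}$ with $\varepsilon N^2$ edits. The edited inputs are simple undirected graphs.*

For $t=\sqrt n$, the budget is $N^{1/3}/\log^4N$ bits per node. This includes all networks (2.1) with exact summation and polylogarithmic depth, width and precision.

If the edits may be asymmetric, no assumption on the aggregator is needed and the logarithms disappear.

**Theorem 3.4** (Arbitrary aggregators). *Every broadcast network that publishes at most $B$ bits collapses every 1-WL class with $M$ edges with $2\sqrt{MB}$ edits of the adjacency matrix. The edited inputs may be directed.*

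### 3.2. Universal approximation

We next determine which targets remain approximable at linear cost. A *stable parameter* is a real function on graphons that is continuous in the cut distance. We evaluate it on weighted graphs through their step graphons. Subgraph densities, maximum-cut density and normalized adjacency eigenvalues are examples. The parameter is *1-WL-invariant* if it is constant on each 1-WL class.

**Theorem 3.5** (Dichotomy). *Let $f$ be a stable parameter.*

1. *Suppose $f$ is 1-WL-invariant. For every $\delta>0$, one anonymous MPNN with mean pooling approximates $f$ within $\delta$ on all weighted graphs of all sizes. It makes $O_{f,\delta}(N)$ queries. On simple graphs it is an integer network with $O_{f,\delta}(\log N)$ bits per node.*
2. *Suppose $f$ is not 1-WL-invariant. Then there is $\delta>0$ such that every additive network with error at most $\delta$ on all $N$-node weighted graphs makes $\Omega_f(N^2/\log^3N)$ queries in the worst case. Every integer network with error at most $\delta$ on all $N$-node simple graphs charges some node $\Omega_f(N^{1/3}/\log^4N)$ bits in the worst case.*

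Part 1 is assembled from known results, and Part 2 is new. Together they show that on weighted graphs an MPNN with one virtual node already approximates every stable parameter that additive networks can approximate with $N^{2-\Omega(1)}$ queries.

Two triangles and a hexagon are 1-WL-equivalent. Their triangle densities are $1/18$ and $0$, and their normalized second eigenvalues are $1/3$ and $1/6$. Both parameters therefore fall under Part 2, as does any deterministic additive computation of a PE from which they can be read off.

Determinism is essential. Every stable parameter can be estimated with high probability from the subgraph induced on a constant number of random nodes (Borgs et al., 2008). Giving up sampling, as Primphormer does, thus has a nearly quadratic worst-case cost in the additive model for every stable target beyond 1-WL.

## 4. Related Work

**Expressivity with identifiers.** Identifiers and random features yield universality without a size restriction (Loukas, 2020a; Abboud et al., 2021). Soeteman et al. (2026) study which identifier-invariant queries MPNNs express. Böker et al. (2023) characterize the continuous functions approximated by anonymous MPNNs, which is essentially Part 1 of Theorem 3.5.

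**Resource lower bounds.** The closest lower bounds are those of Loukas (2020a,b), for particular decision problems and for distinguishing all graphs. Related bounds hold for Transformers on adjacency rows (Yehudai et al., 2025) and for subgraph detection in the broadcast congested clique (Drucker et al., 2014). Our bounds apply to all 1-WL classes and survive edits to a constant fraction of the edges. Splitting the edges among a constant number of players cannot give the nearly quadratic bound in Theorem 3.5, since each player could send an $O(N)$-bit weak regularity summary (Frieze & Kannan, 1999).

**Sketching and rounding.** Answering adaptive queries from a central input is the resisting-oracle method (Nemirovski & Yudin, 1983). Lemma A.1 is a form of the reweighting lemma of Cohen et al. (2015), and the potential in Lemma A.2 is inspired by outlier removal (Dunagan & Vempala, 2004). Gribelyuk et al. (2025) also pass to a well-behaved sublattice in the kernel of an integer sketch. The use of sunflowers to find equal subset sums goes back to Erdős & Sárközy (1992). Lemma 2.5 follows the idea of Hoeffding's (1963) comparison between sampling with and without replacement.

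## 5. Conclusion

A deterministic additive network needs nearly one aggregated number per edge before it can separate 1-WL-equivalent graphs in a way that survives small weighted edits. Identifiers and global attention do not lower this threshold.

The results are worst-case and do not bound the average error on a fixed data distribution. Two cases remain open. For exact sums on simple graphs, we prove about $N^{1/3}$ bits per node, whereas the weighted theorem suggests about $N$. For arbitrary aggregators, our proof needs asymmetric edits.

# Appendix

## A. Proofs of theoretical results

### A.1. Proof details of Lemma 2.5

Put $\xi(x,y)=G_{xy}-Q_{xy}$ for $x\ne y$, and $\xi(x,x)=0$. Then $G^\pi_{uv}-Q_{uv}=\xi(\pi u,\pi v)$. For distinct $u\in V_i$ and $v\in V_j$, and any $x\in V_i$, stability of the colouring gives

$$
\sum_{y\in V_j}\xi(x,y)=0,\qquad \frac1{|V_j|}\sum_{y\in V_j}\xi(x,y)^2\le\nu_{uv}.\tag{A1}
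$$

**Coupling with independent labels.** Choose $\sigma(u)$ uniformly in the class of $u$, independently for all $u$. For each label $x$ in the image of $\sigma$, choose a uniform preimage $u$ and set $\pi(u)=x$. Match the remaining nodes uniformly to the unused labels of their classes.

For every $\tau\in\Pi$, both $(\tau\sigma,\tau\pi)$ and $(\sigma\tau,\pi\tau)$ have the law of $(\sigma,\pi)$. Hence $\pi$ is uniform and independent of $\kappa=\pi^{-1}\sigma$, and the law of $\kappa$ is invariant under conjugation by $\Pi$. The restrictions of $\kappa$ to different classes are independent. Within a class, $\kappa$ has as many fixed points as $\sigma$ has distinct values.

We claim that there are numbers $\beta_{uv}\ge1/9$ with

$$
\mathbb E[\xi(\sigma u,\sigma v)\mid\pi]=\beta_{uv}\,\xi(\pi u,\pi v).\tag{A2}
$$

Suppose first that $u$ and $v$ lie in different classes. If either class is a singleton, both sides vanish by (A1). In a class of size $s\ge2$, we have $\kappa(u)=u$ with probability $p_1=1-(1-1/s)^s$, and otherwise $\kappa(u)$ is uniform on the other nodes. Averaging over $\kappa$ therefore multiplies any zero-sum function on the class by

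$$
p_1-\frac{1-p_1}{s-1}=1-(1-1/s)^{s-1}\ge\frac12.
$$

Applying this to both arguments gives $\beta_{uv}\ge1/4$.

Now let $u,v$ lie in one class of size $s$. If $s\le3$, the class induces an empty or complete graph, and both sides vanish. Let $s\ge4$. The set $\kappa(\{u,v\})$ is of one of four types: a point, the pair $\{u,v\}$, a pair meeting it in one node, or a pair disjoint from it. It is uniform within each of the three types of pairs. By (A1), the four conditional averages of $\xi(\sigma u,\sigma v)$ are $\xi(\pi u,\pi v)$ times

$$
0,\qquad 1,\qquad -\frac1{s-2},\qquad \binom{s-2}2^{-1}.
$$

The probability that $\kappa$ fixes both nodes equals the probability that $\sigma$ hits two given labels, namely

$$
p_2=1-2(1-1/s)^s+(1-2/s)^s.
$$

Thus $\beta_{uv}\ge p_2-(1-p_2)/(s-2)$. We have $p_2=55/128$ for $s=4$, and $p_2\ge1-2\exp(-1)+(3/5)^5>1/3$ for $s\ge5$. In both cases $\beta_{uv}\ge1/9$, which proves (A2).

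**Moments.** We use decoupling (de la Peña, 1992) together with Proposition 2.4 of Giné et al. (2000). For independent $\sigma_u$, bounded kernels $h_{uv}(x,y)=h_{vu}(y,x)$ with mean zero in each argument, and $p>2$, they give

$$
\Big\|\sum_{u<v}h_{uv}(\sigma_u,\sigma_v)\Big\|_p\le C\big(pK_0+p^{3/2}K_1+p^2K_2\big),
$$

where

$$
K_0^2=\sum_{u<v}\mathbb Eh_{uv}^2,\qquad K_1^2=\max_{u,x}\sum_{v\ne u}\mathbb E\,h_{uv}(x,\sigma_v)^2,\qquad K_2=\max_{u,v}\|h_{uv}\|_\infty.
$$

Take $h_{uv}=a_{uv}\xi/\beta_{uv}$. By (A1), $K_0,K_1\le9\sqrt\lambda$ and $K_2\le9\lambda$. By (A2) and Jensen's inequality, the same moment bound holds for $\sum_ea_e(G_e^\pi-Q_e)$. For $p=3\log N$ and small $c_0$, the bound is at most $\eta/3$. Markov's inequality gives a failure probability of at most $3^{-p}\le N^{-3}$. ∎

### A.2. Proof details of Theorem 3.1 and Corollary 3.2

**Lemma A.1** (Reweighting). *Let $Z$ be a real matrix with $m$ columns, and assign a number $\tau_e>0$ to each row. There are a diagonal matrix $\Omega$ with entries $\omega_e\in[0,1]$ and a symmetric matrix $0\preceq P\preceq I$ such that*

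$$
Z^\top\Omega(I-P)=0,\qquad P_{ee}\le\tau_e,\qquad\sum_{e:\,\omega_e<1}\tau_e\le m.
$$

*Proof.* Let $z_e$ be the rows of $Z$. For $\gamma>0$, minimize

$$
\log\det\Big(\gamma I+\sum_e\exp(-s_e)z_ez_e^\top\Big)+\sum_e\tau_es_e
$$

over $s\ge0$. The objective is coercive, so a minimizer exists. At a minimizer, put $\omega_e=\exp(-s_e/2)$, $Y=\Omega Z$ and $P=Y(\gamma I+Y^\top Y)^{-1}Y^\top$.

The derivative in $s_e$ is $\tau_e-P_{ee}$. Hence $P_{ee}\le\tau_e$, with equality if $s_e>0$. It follows that $\sum_{s_e>0}\tau_e\le\operatorname{Tr}P\le m$. Moreover,

$$
Y^\top(I-P)=\gamma(\gamma I+Y^\top Y)^{-1}Y^\top
$$

has operator norm at most $\sqrt\gamma/2$. Let $\gamma\to0$ along a sequence on which $\Omega$ and $P$ converge and the set $\{e:s_e>0\}$ is constant. ∎

*Proof of Theorem 3.1.* Put $\eta=\varepsilon/11$ and take $\lambda$ from Lemma 2.5. With $c=c_0/11^3$, the network makes $m\le\eta\lambda M$ queries on input $Q$. Collect them as the rows of a matrix $L$. By induction over the queries, every weighted graph $A$ with $LA=LQ$ has the transcript of $Q$. This transcript depends only on $\mathcal C$.

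Fix $G\in\mathcal C$ and write $\xi=G^\pi-Q$. On pairs with $\nu_e=0$ we have $\xi_e=0$, and we keep those entries of $Q$. On the remaining pairs, put $D=\operatorname{diag}(\sqrt{\nu_e})$ and apply Lemma A.1 to $Z=DL^\top$ with $\tau_e=\lambda\nu_e$. The resulting $\Omega$ and $P$ do not depend on $\pi$. Define

$$
y=Q+(1-\eta)D\Omega(I-P)D^{-1}\xi.
$$

Then $Ly=LQ$. In coordinates, $y_e=(1-\omega_e)Q_e+\omega_ey_e^*$, where

$$
y_e^*=\eta Q_e+(1-\eta)G_e^\pi-(1-\eta)\nu_e\chi_e,\qquad
\chi_e=\sum_f\frac{P_{ef}}{\sqrt{\nu_e\nu_f}}\,\xi_f.
$$

The coefficients $a_f$ of $\chi_e$ satisfy $|a_f|\le\lambda$, because $P_{ef}^2\le P_{ee}P_{ff}$. They also satisfy $\sum_fa_f^2\nu_f=(P^2)_{ee}/\nu_e\le\lambda$. By Lemma 2.5 and a union bound, all $|\chi_e|\le\eta$ with probability at least $5/6$.

On this event $y_e^*\in[0,1]$, since $\nu_e\le\min(Q_e,1-Q_e)$. Hence $y$ is a weighted graph, and

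$$
\|y-G^\pi\|_1\le\sum_{\omega_e<1}|\xi_e|+\eta\sum_e(|\xi_e|+\nu_e).
$$

The right side has expectation at most $2m/\lambda+3\eta M\le5\eta M$. It is therefore at most $10\eta M$ with probability at least $1/2$. Fix $\pi$ for which both events occur.

The function $A\mapsto\|A-G^\pi\|_1$ is affine on the polytope $\{A\in[0,1]^{\mathcal E}:LA=LQ\}$, so it attains its minimum at a vertex. A vertex has at most $m$ fractional coordinates. The minimizing vertex thus differs from $G^\pi$ in at most $m+10\eta M\le\varepsilon M$ entries. ∎

*Proof of Corollary 3.2.* Each pair occurs in at most $2b$ queries, so the columns of $L$ have Euclidean norm at most $\sqrt{2b}$. If a matrix has $m$ rows and columns of norm at most $\rho$, then every point of the unit cube can be rounded to a vertex while changing each row value by at most $C\rho\sqrt{\log(m+1)}$ (Banaszczyk, 1998, combined with Lovász et al., 1986). Apply this to the fractional coordinates of the vertex above, using $m\le N^2$. These coordinates were already counted as edits. The adversary returns the answers $LQ$. ∎

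### A.3. Proof details of Theorem 3.3

We first prove an integer counterpart of Lemma A.1.

**Lemma A.2** (Lattice rounding). *Let $N\ge5$ and $0<\lambda<1$. Let $W$ be an integer matrix with columns indexed by $S_0$, where $|S_0|\le N^2$, and suppose its rows satisfy $\prod_i(1+\|W_i\|_1)\le2^B$. Then there are a set $S\subseteq S_0$ and an orthogonal projector $P$ on $\mathbb R^S$ such that:*

1. *$|S_0\setminus S|\le4B/\lambda$, and $P_{ee}\le\lambda$ for all $e\in S$;*
2. *for every $x\in\ker P$ there is $z\in\mathbb Z^S$ with $Wz=0$ and $\|z-x\|_\infty\le C\log^{3/2}N$.*

*Proof.* Vectors on $S$ are extended by zero to $S_0$. Let $\Lambda_0=\mathbb Z^{S_0}\cap\ker W$. There are at most $B$ nonzero rows, so $\Lambda_0$ has corank at most $B$. Its determinant equals that of the lattice of integer points in the row space of $W$, which is at most $2^B$ by Hadamard's inequality.

Over all $S\subseteq S_0$ and all sublattices $\Lambda\subseteq\Lambda_0\cap\mathbb Z^S$, minimize

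$$
\Phi(S,\Lambda)=\log\det\Lambda+\big(|S|-\operatorname{rank}\Lambda\big)+\tfrac\lambda2|S_0\setminus S|,
$$

where the zero lattice has determinant $1$. Squared determinants are positive integers, so all three terms are nonnegative and the minimum is attained. Since $\Phi(S_0,\Lambda_0)\le2B$, a minimizer has $|S_0\setminus S|\le4B/\lambda$. Let $P$ project onto $\Lambda^\perp$ in $\mathbb R^S$.

Fix $e\in S$. If coordinate $e$ vanished on $\Lambda$, deleting it would decrease $\Phi$. Hence $\Lambda'=\{z\in\Lambda:z_e=0\}$ has corank one in $\Lambda$. The functional $z\mapsto z_e$ is integral on $\Lambda$ and has norm $\sqrt{1-P_{ee}}$ on its span. Therefore

$$
\det\Lambda'\le\sqrt{1-P_{ee}}\,\det\Lambda.
$$

Comparison with $\Phi(S\setminus\{e\},\Lambda')$ gives $\log(1-P_{ee})+\lambda\ge0$, so $P_{ee}\le\lambda$. This proves the first assertion.

For the second, we may assume $r=\operatorname{rank}\Lambda\ge1$. Let $\Sigma$ be a primitive sublattice of rank $j$ in the dual lattice $\Lambda^*$. Then $\Lambda\cap\Sigma^\perp$ has corank $j$ in $\Lambda$ and determinant $\det\Lambda\cdot\det\Sigma$. Minimality gives $\det\Sigma\ge\exp(-j)$. Consequently every sublattice of $3\Lambda^*$ has determinant at least $1$.

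The reverse Minkowski theorem (Regev & Stephens-Davidowitz, 2024) states that a rank-$r$ lattice with this property satisfies $\sum_w\exp(-\pi s_0^2|w|^2)\le3/2$ for $s_0=10(\log r+2)$. In the rest of this proof, $\pi$ is the usual constant. Put $s=3s_0$. By Poisson summation, for every $x\in\operatorname{span}\Lambda=\ker P$,

$$
\rho(x):=\sum_{z\in\Lambda}\exp(-\pi|z-x|^2/s^2)\in\frac{s^r}{\det\Lambda}\cdot\Big[\frac12,\frac32\Big].
$$

Draw $z\in\Lambda$ with probability proportional to its summand. Completing the square gives

$$
\mathbb E\exp\langle\theta,z-x\rangle\le3\exp\big(s^2|\theta|^2/(4\pi)\big)\qquad\text{for all }\theta.
$$

Hence $\mathbb P(|z_e-x_e|>s\sqrt{\log N})\le6N^{-\pi}$ for each $e$. A union bound over $S$ completes the proof. ∎

*Proof of Theorem 3.3.* Every query costs at least one bit, so we may assume $t\ge\log^4N$. Put

$$
b=\lceil t/\log^4N\rceil,\qquad\eta=\varepsilon/4,\qquad R=\lceil\log^2N\rceil,
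$$

and let $\lambda$ be the value in Lemma 2.5 for $\eta/4$. Since $t^2\le n$, we have $Nb\le2n^2/\log^4N$, and so $Nb/\lambda=o(n^2)$. All asymptotic estimates below are uniform for fixed $\varepsilon$.

In this proof, $e$ ranges over the pairs of $[n]$. The *cell* $e$ consists of the $t^2$ corresponding pairs of $[N]$. Let $Q$ be the averaged graph of $\mathcal C$, and put $q_e=\eta+(1-2\eta)Q_e$.

**Step 1: the transcript.** Draw independent bits $X_e$ with means $q_e$ and run the network on $X[t]$. A query of cost $a$ has at most $2^a$ possible answers. Following the most likely answer at each step gives a transcript of probability at least $2^{-Nb}$. Let $L$ be its query matrix. Any simple graph on which $L$ takes the recorded values produces this transcript.

**Step 2: equal-sum bundles.** We split each cell into $R$ disjoint bundles of equal size and equal image under $L$, leaving at most $\eta t^2$ pairs unused.

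Only queries at $2t$ nodes involve the cell. Its subsets therefore have at most $2^k$ images, where $k=2tb$. The sunflower theorem (Alweiss et al., 2021; Bell et al., 2021) states that, for $R,k\ge2$, any $(C_1R\log k)^k$ distinct $k$-sets include $R$ sets whose pairwise intersections all coincide.

Suppose that $s\ge2C_1Rk\log k$ pairs of the cell are unused. At least $(s/2k)^k$ of their $k$-subsets share an image, and these subsets contain a sunflower. Deleting its core leaves $R$ disjoint nonempty sets of equal size and equal image. Add one to each bundle and repeat. The process stops with $O(tb\log^3N)=O(t^2/\log N)$ unused pairs, which is at most $\eta t^2$ for large $N$.

Let $W$ be the matrix whose column $e$ is the common image of the bundles of cell $e$. Each row of $W$ has $\ell_1$ norm at most that of the corresponding row of $L$. Thus

$$
\prod_i(1+\|W_i\|_1)\le2^{Nb}.\tag{A3}
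$$

**Step 3: an interior point.** By (A3), $WX$ takes at most $2^{Nb}$ values. Hence there is a set $F$ of probability at least $2^{-2Nb}$ on which $X[t]$ has the chosen transcript and $WX$ is constant. Superadditivity of relative entropy with respect to a product measure, together with Pinsker's inequality, gives

$$
2\,\|\mathbb E[X\mid F]-q\|_2^2\le2Nb\log2.
$$

Let $X^1,\dots,X^R$ be independent samples conditioned on $F$, and let $Y$ be their sum. Then

$$
\mathbb E\|Y/R-q\|_2^2\le Nb+n^2/R=o(n^2).
$$

Fix an outcome satisfying this bound. The set $S_0=\{e:|Y_e/R-q_e|\le\eta/4\}$ omits $o(n^2)$ cells.

For a vector $y$ with entries in $\{0,\dots,R\}$, define a simple graph $\Gamma(y)$ as follows. In cell $e$, include the first $y_e$ bundles, and include the unused pairs exactly when $X_e^1=1$. Then $\Gamma(RX^1)=X^1[t]$, and

$$
L\Gamma(y)-L(X^1[t])=W(y-RX^1)=W(y-Y).\tag{A4}
$$

So $\Gamma(y)$ has the chosen transcript whenever $W(y-Y)=0$.

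**Step 4: planting the graph.** Apply Lemma A.2 to the columns $S_0$ of $W$, with $B=Nb$. The resulting set $S$ omits $o(n^2)$ cells in total.

Fix $G\in\mathcal C$ and let $\xi$ be the restriction of $G^\pi-Q$ to $S$. We have $|P_{ef}|\le\lambda$ and $\sum_fP_{ef}^2=P_{ee}\le\lambda$. Lemma 2.5 and a union bound provide $\pi$ with $\|P\xi\|_\infty\le\eta/4$.

Round $x=R(1-2\eta)(I-P)\xi$ to $z$ by Lemma A.2, and put $y=Y+z$. For large $N$ we have $\|z-x\|_\infty\le\eta R/2$. Therefore

$$
\big|\,y_e/R-\eta-(1-2\eta)G_e^\pi\,\big|\le\eta\qquad(e\in S).
$$

Outside $S$ we have $y_e=Y_e$. All entries of $y$ thus lie in $\{0,\dots,R\}$, and by (A4) the graph $\Gamma(y)$ has the chosen transcript. It differs from $G^\pi[t]$ in at most $3\eta t^2$ pairs of each cell in $S$. The total number of edits is at most $\tfrac32\eta N^2+o(N^2)\le\varepsilon N^2$. ∎

### A.4. Proof details of Theorem 3.4

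Let $\mu_v$ be the law of row $v$ of $G^\pi$ for uniform $\pi\in\Pi$. If $v\in V_i$, its ones form a uniform $d_{ij}$-subset of $V_j\setminus\{v\}$, independently for each $j$. Hence $\mu_v$ depends only on the 1-WL class.

Run the network on a matrix with independent rows of laws $\mu_v$. Some transcript has probability at least $2^{-B}$. Given the earlier bits, each bit depends on one row only. The inputs producing this transcript therefore form a product $\prod_vS_v$, and

$$
\sum_v\log\frac1{\mu_v(S_v)}\le B\log2.
$$

Let $\varphi_v$ be the Hamming distance from a row to $S_v$. Sample a row from $\mu_v$ by revealing its $\deg(v)$ ones in succession. Two outcomes of the next step can be coupled, by exchanging the two positions, so that the completed rows differ in at most two entries. Thus each increment of the Doob martingale of $\varphi_v$ has conditional range at most $2$. For $\deg(v)>0$, the Azuma–Hoeffding inequality gives

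$$
\mu_v(S_v)=\mathbb P(\varphi_v=0)\le\exp\Big(-\frac{(\mathbb E\varphi_v)^2}{2\deg(v)}\Big).
$$

For $\deg(v)=0$, the row is deterministic and $\varphi_v=0$. By Cauchy–Schwarz,

$$
\sum_v\mathbb E\varphi_v\le\sqrt{4MB\log2}\le2\sqrt{MB}.
$$

This sum depends only on the marginal laws of the rows. It therefore equals the expected total distance of the rows of $G^\pi$ from the sets $S_v$, for any $G$ in the class. Choose $\pi$ with total distance at most the mean, and replace each row by a nearest element of $S_v$. ∎

### A.5. Proof details of Theorem 3.5

**Part 1.** We use three published results.

- The space of graphons is compact in the cut distance (Lovász & Szegedy, 2007).
- Two graphons are fractionally isomorphic exactly when all their tree densities agree (Grebík & Rocha, 2022).
- Fractionally isomorphic graphons are cut-distance limits of pairs of fractionally isomorphic, that is, 1-WL-equivalent, finite graphs (Hladký & Hng, 2023).

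By the last two results, a 1-WL-invariant stable parameter takes equal values on graphons with equal tree densities. By compactness and the Stone–Weierstrass theorem, it is uniformly within $\delta/2$ of a polynomial in finitely many tree densities.

For a rooted tree $\mathsf T$ whose root has subtrees $\mathsf T_1,\dots,\mathsf T_j$, put

$$
h_{\mathsf T}(v)=\prod_{i=1}^j\frac1N\sum_uA_{vu}\,h_{\mathsf T_i}(u).
$$

The mean of $h_{\mathsf T}$ over the nodes is the density of $\mathsf T$. This recursion is an anonymous MPNN with a bounded number of sums per node. All its values lie in $[0,1]$, and each step is Lipschitz uniformly in $N$. Rounding the messages to a sufficiently large constant number of bits therefore changes the output by at most $\delta/2$. After rescaling the messages to integers, each sum costs $O_{f,\delta}(\log N)$ bits.

**Part 2.** Choose 1-WL-equivalent graphs $G,H$ with $|f(G)-f(H)|=5\delta>0$. By uniform continuity, there is $0<\varepsilon\le1$ such that $f$ changes by at most $\delta$ over cut distance $3\varepsilon$.

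Blowing up both graphs equally and adding equally many isolated nodes preserves their equivalence. We thus obtain equivalent pairs of every large order whose graphons converge to those of $G$ and $H$. Editing $\varepsilon N^2$ pairs changes the cut distance by at most $2\varepsilon$. If a network collapses such a pair with $\varepsilon N^2$ edits, it gives the same output on two inputs whose $f$-values differ by at least $3\delta$. Its error then exceeds $\delta$ on one of them.

Since $f(G)\ne f(H)$, the graphs have edges, so the enlarged graphs have $M=\Theta_f(N^2)$. Theorem 3.1 gives the first lower bound.

For the second, take $t=\lfloor N^{1/3}\rfloor$ and $n=\lfloor N/t\rfloor\ge t^2$. Keep the remaining $N-nt<t$ nodes isolated. The network restricts to an integer network on $nt$ nodes with no larger charges. Applying Theorem 3.3 to the equivalent pair of order $n$ completes the proof. ∎
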